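# How Long Does Adversarial Reprogrammability Survive Training?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Englert and Lazić proved that random two-layer ReLU networks can be adversarially reprogrammed, and that reprogramming can fail for the directional limit of gradient flow on orthogonally separable data. We determine how far the second result extends to the networks that training actually visits. In general it extends to no finite time: we construct one short program that is almost perfectly accurate throughout the training, on tasks where no program beats guessing in the limit. For Gaussian tasks with a random direction, we show that the long-run accuracy is governed by the number of neurons that stay bounded. We also prove that, unless the initialisation is small, the best accuracy at time $t$ is at least $\Phi(T/\ln(1+t))-o(1)$, where $T$ is explicit and polynomial in the input dimension. All sufficiently spread datasets attain this bound, including its constant. On them, reprogramming fails while the weights are still close to their initial values. Thus approaching the maximum-margin limit is neither necessary nor sufficient for the failure.

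## 1 Introduction

Elsayed, Goodfellow, and Sohl-Dickstein (2019) discovered that a neural network $\mathcal N$ can be made to solve a new task by adding one fixed vector $p$, the *adversarial program*, to every input. The weights are untouched, and the label of $x$ is read off $\mathcal N(p+x)$.

Englert and Lazić (2022) obtained two contrasting theorems on this for two-layer ReLU networks. With random weights, a network of width $k$ can be reprogrammed for Bernoulli and Gaussian tasks whose difficulty $1/\tau$ is well below $\sqrt k$. Gradient flow on an orthogonally separable dataset, however, converges in direction to a network with only two distinct neurons, and for about half of the task directions no program makes that limit appreciably more accurate than guessing.

These theorems describe the times $0$ and $\infty$. We ask what happens in between:

> Does training for a finite time defeat adversarial reprogramming, and if so, on which datasets and after how long?

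The answer bears on two suggestions that Englert and Lazić draw from their results.

**The limit is a guide to long training.** By homogeneity, only the direction of the weights affects predictions. However, the best accuracy is a supremum over programs, and it need not be continuous in that direction. A program can silence the neurons that dominate the limit and use those that vanish in it.

**Training for longer can be a defence.** They leave the verification of this to future work. As far as we know, it has been neither proved nor refuted at any finite time.

### 1.1 Our contributions

In Section 2 we bound the best reprogramming accuracy of an arbitrary two-layer ReLU network from both sides. We deduce that a network with linearly independent neurons of both signs can resist typical tasks in only two ways: by having low effective rank, or by having a large linear part.

In Section 3 we show that the failure result cannot in general be improved to finite times. For a broad class of datasets, a single program that is shorter than the inputs succeeds at all times. We then characterise when training eventually defeats reprogramming. The deciding quantity is $\tau^2D$, where $D$ counts the neurons that stay bounded. This gives a threshold in the size of an explicit dataset, which the directional limit does not detect.

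In Section 4 we prove a lower bound on the training time that holds for all datasets in our setting, and a matching upper bound for spread datasets. Together they give the whole curve of the best accuracy against time. At the scale of weights that Englert and Lazić use for random networks, training until time $e^{\sqrt d}$ in input dimension $d$ has asymptotically no effect on the best accuracy.

Section 5 lists limitations. Appendix A discusses other works and credits the ideas that we borrow, and the remaining appendices contain the proofs.

## 2 Arbitrary networks

**Basic notations.** We write $[n]=\{1,\dots,n\}$, $\psi(u)=\max\{u,0\}$, and $\Phi$ for the standard Gaussian distribution function, with $\Phi(\infty)=1$. The cone of a set of vectors consists of their nonnegative combinations. Asymptotic notation refers to $d\to\infty$, and "whp" means with probability tending to $1$. A random $o(1)$ tends to zero in probability, and never depends on the time $t$.

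**Two-layer ReLU networks.** These are the functions $\mathcal N(x)=\sum_{j=1}^k a_j\psi(w_j^\top x)$ with nonzero $w_j\in\mathbb R^d$ and $a_j\in\mathbb R$. The sign of neuron $j$ is that of $a_j$.

**Data models.** We use the models of Schmidt et al. (2018). A task has a unit direction $\phi$, a difficulty $1/\tau\ge1$, and a mean $\mu=\tau\sqrt d\,\phi$. The label $y$ is uniform in $\{\pm1\}$.

- In a *Gaussian* task, $x=y\mu+z$ with $z$ standard Gaussian.
- In a *Bernoulli* task, $\phi\in\{\pm1/\sqrt d\}^d$, and given $y$, the point $x\in\{\pm1\}^d$ has independent coordinates and mean $y\mu$.

Our $\tau$ is twice the class bias of Englert and Lazić. By homogeneity, fixing the scale of $x$ loses nothing. A *random task* is a Gaussian task whose direction is uniform on the sphere and independent of the network and its training.

**Best reprogramming accuracy.** The adversary knows the task, and chooses both the program and the label mapping:
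$$\operatorname{Acc}(\mathcal N):=\sup_{p\in\mathbb R^d,\ m\in\{\pm1\}}\mathbb P_{(x,y)}\{m\,y\,\mathcal N(p+x)>0\}.$$
Let $R(g):=\mu^\top g/\|g\|$, with $R(0):=0$. On a Gaussian task, the linear classifier $g\neq0$ has accuracy $\Phi(R(g))$. The next result compares all programs with such classifiers.

**Proposition 1.** *For every Gaussian task:*

1. *$\operatorname{Acc}(\mathcal N)\le\sup\{\Phi(|R(g)|)\mid g\in\operatorname{cone}\{a_1w_1,\dots,a_kw_k\}\}$;*
2. *if the $w_j$ are linearly independent and $J\subseteq[k]$ contains neurons of both signs, then $\operatorname{Acc}(\mathcal N)\ge\Phi(|R(\sum_{j\in J}a_jw_j)|)$.*

**Two ways to resist.** Let $\hat u_j$ be the direction of $a_jw_j$, let $q_j=\|a_jw_j\|/\sum_{j'}\|a_{j'}w_{j'}\|$, and put
$$\chi^2:=\Big\|\sum_jq_j\hat u_j\Big\|^2+\Big\|\sum_jq_j\hat u_j\hat u_j^\top\Big\|_F^2.$$
The first term measures the linear part $\mathcal N(x)-\mathcal N(-x)=\sum_ja_jw_j^\top x$. The second is the reciprocal of an effective rank of the neurons.

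**Theorem 2.** *Suppose the $w_j$ are linearly independent, both signs of neurons occur, and $\chi=o(\tau)$. Then $\operatorname{Acc}(\mathcal N)=1-o(1)$ for a random task.*

This holds however the weights were obtained. For independent uniform directions and equal $q_j$ we have $\mathbb E\chi^2\le2/k+1/d$, which recovers the range $1/\tau=o(\sqrt k)$ for random networks.

## 3 Dormant neurons

**Parameter regime.** From now on $k=\Theta(d^{\eta_k})$ and $1/\tau=\Theta(d^{\eta_\tau})$, for constants with $0<2\eta_\tau<\eta_k<1$. Apart from its boundary, this is the range in which Englert and Lazić reprogram random networks.

**Orthogonally separable dataset.** The training set has $n\le d^{O(1)}$ points $(x_i,y_i)$, and both classes $I_s=\{i\mid y_i=s\}$ are nonempty. For some $c>0$ with $1/c\le d^{o(1)}$, we assume
$$\|x_i\|\le1,\qquad x_i^\top x_{i'}\ge c\ \text{ if }y_i=y_{i'},\qquad x_i^\top x_{i'}\le0\ \text{ if }y_i\ne y_{i'}.$$
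Except in Theorem 3, we also assume that the inputs span at most $d-k$ dimensions. This serves only to keep the neurons linearly independent. The maximum-margin vector $v_s$ is the shortest $v$ such that $v^\top x_i\ge1$ for all $i\in I_s$.

**Initialisation and gradient flow.** We start from $w_j=\epsilon\xi_j$ and $a_j=\epsilon s_j$, where the $\xi_j$ are uniform unit vectors and the $s_j$ are uniform signs, all independent. The scale $\epsilon>0$ is arbitrary in this section.

Both layers follow gradient flow, in the sense of the Clarke subdifferential, on $\sum_i\ell(y_i\mathcal N(x_i))$ with $\ell(u)=e^{-u}$ or $\ell(u)=\ln(1+e^{-u})$. If there are several trajectories, any measurable choice may be made. We write $\mathcal N_t$ for the network at time $t$.

**The directional limit.** Suppose each class has an input on which some neuron of the same sign is initially active, which holds whp. Englert and Lazić (2022, Corollary 3 and its proof) show that the norm of the weights then tends to infinity and their direction converges. In the limit, both signs occur, every nonzero neuron of sign $s$ points along $v_s$, and the network is a positive multiple of
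$$\mathcal N_\infty(x)=\psi(v_1^\top x)-\psi(v_{-1}^\top x).$$
For a random task, the projection of $\mu$ to the span of $v_1$ and $v_{-1}$ has mean square at most $2\tau^2$. Hence Proposition 1 gives $\operatorname{Acc}(\mathcal N_\infty)\le1/2+o(1)$ for every dataset.

**One program for all times.** Let $\omega$ be the probability that a uniform unit vector has negative inner product with every $x_i$.

**Theorem 3.** *Suppose $1/\omega\le d^{o(1)}$. Fix any Bernoulli or Gaussian task, whose direction may depend on the dataset. Then whp there is a program $p$ of length $o(\sqrt d)$, determined by the dataset, the task and the initial weights, such that*
$$\mathbb P_{(x,y)}\{y\,\mathcal N_t(p+x)>0\text{ for all }t\ge0\}=1-o(1).$$

For example, let the dataset be two orthogonal points of $\{\pm1/\sqrt d\}^d$ with $y_1=1$ and $y_2=-1$, so that $\omega=1/4$. Take the Bernoulli task with $\phi=-x_1$, and the label mapping $m=1$. By Englert and Lazić (2022, Proposition 4), every program for $\mathcal N_\infty$ has accuracy at most $\frac12+\frac12e^{-d\tau^2/4}$. By Theorem 3, one program has accuracy $1-o(1)$ for all the networks $\mathcal N_t$.

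**When training eventually succeeds.** Call neuron $j$ *dormant* if $\|w_j(t)\|$ stays bounded. Let $D$ be the number of dormant neurons if both signs occur among them, and $D=0$ otherwise.

**Theorem 4.** *For a random task,*
$$\Phi\big(\tau\sqrt{2D/5}\big)-o(1)\ \le\ \inf_{t\ge0}\operatorname{Acc}(\mathcal N_t)\ \le\ \limsup_{t\to\infty}\operatorname{Acc}(\mathcal N_t)\ \le\ \Phi\big(\tau\sqrt{D/2}\big)+o(1).$$

So training eventually reduces the adversary to guessing if and only if $\tau^2D\to0$. It leaves the best accuracy at $1-o(1)$ forever if and only if $\tau^2D\to\infty$.

To see both cases, take orthonormal vectors $e_{s,i}$, and let $S(l,c)$ consist of the inputs $\sqrt c\,e_{s,0}+\sqrt{1-c}\,e_{s,i}$ with label $s$, for $s\in\{\pm1\}$ and $i\in[l]$.

**Corollary 5.** *Train on $S(l,1/2)$ with $2l+2\le d-k$, and take a random task. If $l/(k\tau^2)\to0$, then $\inf_t\operatorname{Acc}(\mathcal N_t)=1-o(1)$. If $l/(k\tau^2)\to\infty$, then $\limsup_{t\to\infty}\operatorname{Acc}(\mathcal N_t)=1/2+o(1)$.*

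## 4 Training time

**Scale of the initialisation.** We now assume $\epsilon^2=\Theta(d^{\eta_\epsilon})$ for a constant with $\eta_k+\eta_\epsilon>\eta_\tau$. To interpret this, take inputs of length $\sqrt d$ and first-layer vectors of length $1$, then rescale the inputs and balance the layers without changing the outputs. Second-layer weights $\pm1/\sqrt k$, as in Englert and Lazić, give $k\epsilon^2=\sqrt{kd}$. Weights $\pm1/k$ give $k\epsilon^2=\sqrt d$. Both satisfy the assumption.

**Spread datasets.** Call the dataset *$\zeta$-spread* if, for both signs $s$ and a uniform unit vector $\xi$,
$$\mathbb P\Big\{\operatorname{dist}\big(v_s,\operatorname{cone}\{x_i\mid i\in I_s,\ \xi^\top x_i\le0\}\big)\le\zeta\Big\}=o\Big(\frac1{k\tau^2}\Big).$$
That is, the inputs that a random neuron misses rarely suffice to approximate the maximum-margin vector.

**Decay of the best accuracy.** Let $\nu$ be the distance from the origin to the segment between $v_1$ and $-v_{-1}$, and define
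$$T:=\frac{k\epsilon^2\tau}{\nu}\sqrt{\frac{\ln(k\tau^2)}2},\qquad \eta:=\frac18\min\Big\{\frac12-\eta_\tau,\ \frac{\eta_\tau}3,\ \eta_k+\eta_\epsilon-\eta_\tau\Big\}.$$
We have $1/\sqrt2\le\nu\le1/c$, so $T$ equals $k\epsilon^2\tau$ up to a subpolynomial factor. The following is our main result.

**Theorem 6.** *Take a random task.*

1. *For every dataset, uniformly over $t\ge0$,*
$$\operatorname{Acc}(\mathcal N_t)\ \ge\ \Phi\Big(\frac T{\ln(1+t)}\Big)-o(1).$$
2. *For every $d^{-\eta}$-spread dataset, for example $S(\lceil d^{\eta/2}\rceil,\eta/8)$, uniformly over $t\ge0$,*
$$\operatorname{Acc}(\mathcal N_t)\ =\ \Phi\Big(\frac T{\ln(1+t)}\Big)+o(1).$$
3. *For every dataset and every constant $\kappa>0$, when $\ln(1+t)=\kappa T$, whp the empirical loss is $t^{-1+o(1)}$ and $\|w_j(t)-w_j(0)\|\le\tau d^{o(1)}\|w_j(0)\|$ for all $j$.*

Thus lowering the best accuracy to $\Phi(1/\kappa)$ takes time at least $e^{(\kappa-o(1))T}$, and this is optimal. When $k\epsilon^2=\sqrt{kd}$, we have $T\ge d^{1/2+\Omega(1)}$. By Corollary 5, part 2 needs some assumption on the dataset.

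Part 3 identifies the cause of the failure. At those times, each neuron has turned by a vanishing angle, and the second term of $\chi^2$ is still $o(\tau^2)$ (see Appendix E). The limit $\mathcal N_\infty$ has collapsed to rank at most two, but the trained network first resists through its linear part.

## 5 Conclusion and future work

On orthogonally separable data, training defeats adversarial reprogramming on random tasks exactly when the dormant neurons are few or all of one sign. At the usual scales of initialisation it needs stretched-exponential time to do so. Neither fact can be read off the function $\mathcal N_\infty$.

Our upper bounds on accuracy are for Gaussian tasks only. Theorem 4 leaves a gap between the constants $2/5$ and $1/2$, and Theorem 6 does not cover small initialisations. Like the failure result of Englert and Lazić, our definition of best accuracy allows programs of any length. Short programs suffice in Theorem 3, and also in Theorem 6 if the inputs span at most $d/2$ dimensions (see Appendix E).

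It would be interesting to treat widths above the input dimension, discrete steps, and leaky ReLUs, which a program cannot silence.

## A Additional related works

**Theory of reprogramming.** Zheng et al. (2021) relate success to the alignment of input gradients, and Chung et al. (2025) to the spectrum of a neural tangent kernel. Ye, Chen, and Liu (2026) bound estimation and approximation errors for a frozen source model. These works do not follow the best accuracy along the training of that model. Zeng et al. (2026) exploit dormant neurons by editing weights, whereas our adversary changes only the input.

Silencing unhelpful neurons by solving a linear system is the idea of Englert and Lazić (2022). Projections of Gaussian vectors to cones, which underlie our upper bounds, are a standard tool (see Amelunxen et al., 2014).

**Implicit bias.** The limit $\mathcal N_\infty$ goes back to Phuong and Lampert (2021), and its derivation uses Lyu and Li (2020) and Ji and Telgarsky (2020). For small initialisations, Min, Mallada, and Vidal (2023) prove that each neuron either dies or becomes active on its whole class. Our Lemma 7 is an analogue for arbitrary scales, built on the monotonicity observed by Englert and Lazić.

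Growth like $v\ln t$ in linear models is due to Soudry et al. (2018). Lemma 9 is a version of it that tolerates large multiplicative errors. Smorodinsky, Gimpleson, and Safran (2026) study convergence rates for a two-neuron network from the viewpoint of robustness.

**Traces of the initialisation.** Melamed, Yehudai, and Vardi (2023) obtain adversarial examples from the weight components orthogonal to the data, which training preserves. We use the same invariance for linear independence. Wang et al. (2022) show that adversarial examples survive lazy training. By Theorem 6, reprogrammability for difficult tasks can disappear while the relative change of the weights still vanishes.

## B Proofs for arbitrary networks

*Proof of Proposition 1.* Changing $m$ is equivalent to negating $\mu$, so we consider $m=1$.

For part 1, let $h$ be the projection of $\mu$ to the cone. Then $a_jw_j^\top(h-\mu)\ge0$ for all $j$, and $h^\top(h-\mu)=0$, so $\|h\|=R(h)$. Each function $a_j\psi(w_j^\top\cdot)$ is nondecreasing in the direction $h-\mu$. Hence, for all $p$, $z$ and $y$,
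$$y\,\mathcal N(p+y\mu+z)\le y\,\mathcal N(p+yh+z).$$
So the accuracy is at most the Bayes accuracy of the Gaussian task with mean $h$, which is $\Phi(\|h\|)$.

For part 2, choose $b_j<0$ for $j\notin J$ and $b_j>0$ for $j\in J$, with $\sum_{j\in J}a_jb_j=0$. Solve $w_j^\top p=b_j$ for all $j$. For each $x$ and all large $M$, we have $\mathcal N(Mp+x)=\sum_{j\in J}a_jw_j^\top x$. Let $M\to\infty$ and apply dominated convergence. ∎

*Proof of Theorem 2.* Write $\phi=G/\|G\|$ with $G$ standard Gaussian. Let $J_0=\{j\mid\hat u_j^\top G>0\}$, $g_0=\sum_{j\in J_0}q_j\hat u_j$, and $r_{jj'}=\hat u_j^\top\hat u_{j'}$. By the formula for Gaussian quadrant probabilities and the inequality $r\arcsin r\le\pi r^2/2$,
$$\mathbb E\|g_0\|^2=\sum_{j,j'}q_jq_{j'}r_{jj'}\Big(\frac14+\frac{\arcsin r_{jj'}}{2\pi}\Big)\le\frac{\chi^2}4.$$
As a function of $G$, the quantity $g_0^\top G=\sum_jq_j\psi(\hat u_j^\top G)$ has mean $1/\sqrt{2\pi}$ and gradient $g_0$. By the Gaussian Poincaré inequality, its variance is at most $\chi^2/4$.

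Obtain $J$ by adding to $J_0$ one fixed neuron of each sign, and let $g=\sum_{j\in J}q_j\hat u_j$. Every $q_j$ is at most $\chi$. Hence $g^\top G=1/\sqrt{2\pi}+o(1)$ and $\|g\|=o(\tau)$. Since $\|G\|/\sqrt d\to1$, we get $R(g)\to\infty$ in probability, and Proposition 1(2) applies. ∎

## C Properties of gradient flow

Put $\delta=(\ln d)/\sqrt d$ and $\beta=\delta/c$. Each of $\beta\sqrt k$, $\beta/\tau$, $\tau$ and $1/(k\tau^2)$ is at most $d^{-\Omega(1)}$. For a uniform unit vector $\xi$ and a fixed unit vector $e$, we have the standard bounds
$$\mathbb P\{\sqrt d\,|\xi^\top e|>u\}\le2e^{-u^2/2},\qquad\mathbb P\{\sqrt d\,|\xi^\top e|\le u\}\le u.\tag{1}$$

The following events hold whp, and we assume them from now on.

- **(E1)** $|\xi_j^\top x_i|\le\delta$ for all $i$ and $j$.
- **(E2)** The matrix $Z$ with columns $\xi_j$ has all singular values $1+O(\sqrt{k/d})$.
- **(E3)** There are $k/2+O(k^{2/3})$ neurons of each sign. For each $i$, at least $k/5$ neurons of sign $y_i$ have $\xi_j^\top x_i>0$.

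Here (E1) follows from (1), and (E3) from Hoeffding's inequality. For (E2), normalise the columns of a standard Gaussian $d\times k$ matrix, whose singular values lie within $\sqrt d\pm2\sqrt k$ with probability at least $1-2e^{-k/2}$ (Vershynin, 2012, Corollary 5.35).

By Englert and Lazić (2022, Proposition 10 and Lemma 11), we have $a_j=s_j\|w_j\|$ at all times, and almost everywhere
$$\dot w_j=a_j\sum_i\lambda_i\sigma_{ij}y_ix_i,\qquad\text{where }\lambda_i:=-\ell'(y_i\mathcal N_t(x_i))>0.$$
The factor $\sigma_{ij}\in[0,1]$ can be taken measurable in $t$. It equals $1$ if $w_j^\top x_i>0$, and $0$ if $w_j^\top x_i<0$. Define
$$\alpha_j=\|w_j\|/\epsilon,\qquad\Lambda_i(t)=\int_0^t\lambda_i,\qquad B_{ij}(t)=\int_0^t\alpha_j\lambda_i\sigma_{ij},\qquad\Delta_j=\sum_iB_{ij}y_ix_i.$$
Then
$$u_j:=s_jw_j/\epsilon=s_j\xi_j+\Delta_j\qquad\text{and}\qquad a_jw_j=\epsilon^2\alpha_ju_j.$$
Let $B_j^\pm$ be the sum of the $B_{ij}$ with $y_i=\pm s_j$. Let $B_j=B_j^++B_j^-$ and $\Lambda=\sum_i\Lambda_i$.

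Any two vectors in $\mathcal X:=\operatorname{cone}\{y_ix_i\mid i\in[n]\}$ have nonnegative inner product. Consequently, for $f,f'\in\mathcal X$ and coefficients $z_i\ge0$,
$$\|f+f'\|\ge\|f\|,\qquad\sqrt{c/2}\,\sum_iz_i\le\Big\|\sum_iz_iy_ix_i\Big\|\le\sum_iz_i.\tag{2}$$

If the inputs span at most $d-k$ dimensions, then the components of the $w_j$ orthogonal to them are constant in time and almost surely linearly independent. So Proposition 1(2) applies at all times. In particular, $\operatorname{Acc}(\mathcal N_t)\ge1/2$.

Our first lemma shows that a neuron either barely moves or grows without bound. Call neuron $j$ *awake* when $B_j^+>\beta$.

**Lemma 7.**

1. *Every $u_j^\top y_ix_i$ is nondecreasing.*
2. *Always $B_j^-\le\beta$. An awake neuron $j$ has $\sigma_{ij}=1$ for all $i\in I_{s_j}$.*
3. *Always $\alpha_j\ge1/2$ and $|\alpha_j-1|\le B_j$.*
4. *A dormant neuron has $B_j\le2\beta$ at all times. Every other neuron has $B_j\to\infty$ and $\alpha_j\to\infty$ as $t\to\infty$.*

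*Proof.* Part 1 holds because $\dot u_j\in\mathcal X$.

If $y_i=\pm s_j$, then $\pm w_j^\top x_i/\epsilon=u_j^\top y_ix_i\ge-\delta+cB_j^\pm$. So an awake neuron is active on all of $I_{s_j}$. Also $\dot B_j^-=0$ whenever $B_j^->\beta$, which gives part 2.

For part 3, we have $|\alpha_j-1|\le\|\Delta_j\|\le B_j$. By (E1) and (2),
$$\alpha_j^2\ge1-2\delta B_j+cB_j^2/2\ge1-2\delta^2/c.\tag{3}$$

For part 4, we claim that $\sum_{i\in I_s}\Lambda_i\to\infty$ for both $s$. If not, the inequality $\dot B_j^+\le(1+\beta+B_j^+)\sum_{i\in I_s}\lambda_i$ and Grönwall's lemma bound all neurons of sign $s$. For $i\in I_s$, the value $y_i\mathcal N_t(x_i)$ is then bounded above, so $\lambda_i$ is bounded away from zero, a contradiction.

An awake neuron has $\dot B_j^+\ge\frac12\sum_{i\in I_{s_j}}\lambda_i$. So $B_j\to\infty$, and $\alpha_j\to\infty$ by (3). A neuron that never wakes has $B_j\le2\beta$, and is dormant. ∎

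The next lemma evaluates $R$ on the whole cone of Proposition 1, at all times at once. For a random task, let $\gamma_j=s_j\xi_j^\top\mu/\tau$. By (1), whp $|x_i^\top\mu|\le\tau\ln d$ for all $i$, and we assume this too.

**Lemma 8.** *For a random task, there are independent standard Gaussians $\gamma_1',\dots,\gamma_k'$, independent of the trajectory, with $\max_j|\gamma_j-\gamma_j'|=o(1)$. Uniformly over $t\ge0$ and nonzero $b\in[0,\infty)^k$,*
$$R\Big(\sum_jb_ju_j\Big)=(1+o(1))\,\frac{\tau\sum_jb_j\gamma_j}{\sqrt{\|b\|^2+\|\sum_jb_j\Delta_j\|^2}}+o(1).\tag{4}$$

*Proof.* Write $\phi=G/\|G\|$ with $G$ standard Gaussian. Let $G'=(Z^\top Z)^{-1/2}Z^\top G$ and $\gamma_j'=s_jG_j'$. Given the trajectory, $G'$ is standard Gaussian. By (E2), the coordinates of $Z^\top G-G'=((Z^\top Z)^{1/2}-I)G'$ are centred Gaussians of variance $O(k/d)$. Whp $\sqrt d/\|G\|=1+O(d^{-1/3})$, so a union bound gives the first claim.

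Let $g=\sum_jb_js_j\xi_j$ and $f=\sum_jb_j\Delta_j$. Then $\|g\|=(1+o(1))\|b\|$ by (E2), and $\sum_jb_jB_j\le\sqrt{2/c}\,\|f\|$ by (2). Therefore
$$|g^\top f|\le\delta\sqrt{2k/c}\,\|b\|\|f\|=o(\|b\|\|f\|),\qquad|\mu^\top f|\le\tau(\ln d)\sqrt{2/c}\,\|f\|=o(\|f\|).$$
Since $\mu^\top g=\tau\sum_jb_j\gamma_j$, this gives (4). ∎

## D Proofs for dormant neurons

*Proof of Theorem 3.* Call a unit vector $\xi$ *frozen* if $\xi^\top x_i<0$ for all $i$. A neuron with frozen $\xi_j$ never changes. Our program activates some of those neurons and silences all the others.

**A direction opposite to the data.** Let $\bar x$ be the shortest vector in the convex hull of the inputs. Split it into the contributions of the two classes. One of them, $x'$, has total coefficient at least $1/2$, so $\|x'\|\ge\sqrt c/2$. Every frozen $\xi$ has $\xi^\top\bar x\le\xi^\top x'<0$.

By (1), some frozen $\xi$ satisfies both $|\xi^\top x'|\ge\omega\|x'\|/(2\sqrt d)$ and $|\xi^\top\bar x|\le\delta\|\bar x\|$. Hence $\|\bar x\|\ge\omega\sqrt c/(4\ln d)$. The vector $q=-\bar x/\|\bar x\|^2$ thus has $\|q\|\le d^{o(1)}$, and $x_i^\top q\le-1$ for all $i$ by minimality of $\bar x$. Whp $|\xi_j^\top q|\le\delta\|q\|$ and $|\xi_j^\top\mu|\le\tau\ln d$ for all $j$.

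**The active neurons.** By (1) and the independence of $s_j$, each neuron is frozen with $s_j\xi_j^\top\mu\ge\tau\omega/2$ with probability at least $\omega/4$. Whp there are at least $k\omega/8$ such neurons, and at least $k\omega/4$ frozen neurons of each sign.

Let $J$ be the union of the former set with $\lfloor k\omega^2/(64\ln d)\rfloor$ frozen neurons of each sign. Then $g=\sum_{j\in J}s_j\xi_j$ has $g^\top\mu\ge\tau k\omega^2/32$ and $\|g\|\le2\sqrt k$. So $R(g)\to\infty$.

**The program.** Let $J_s$ be the part of $J$ with sign $s$. Put $b_j=|J|(\ln d)/|J_s|$ for $j\in J_s$, and $b_j=-\ln d$ for $j\notin J$. Then $\sum_{j\in J}s_jb_j=0$ and $\ln d\le|b_j|\le d^{o(1)}$. With $H=\tau\sqrt d+\sqrt k$, define
$$p=Hq+p',\qquad p'=Z(Z^\top Z)^{-1}(b-HZ^\top q).$$
We have $\xi_j^\top p=b_j$ for all $j$, and $\|b-HZ^\top q\|\le\sqrt k\,d^{o(1)}$. By (E2), $\|p\|\le Hd^{o(1)}=o(\sqrt d)$. Since $\|Z^\top x_i\|\le\delta\sqrt k$, also $|x_i^\top p'|\le\delta kd^{o(1)}=o(\sqrt k)$.

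In both data models, $x-y\mu$ is sub-Gaussian with parameter $1$. So with probability $1-o(1)$ over $(x,y)$, we have $yg^\top x>0$, all $|\xi_j^\top x|\le\frac12\ln d$, and all $|x_i^\top x|\le\tau\sqrt d+\ln d$. In that event,
$$-Hd^{o(1)}\le x_i^\top(p+x)<0\quad\text{for all }i.$$
For $j\notin J$ and every $t$, Lemma 7(2) now gives
$$w_j^\top(p+x)/\epsilon=\xi_j^\top(p+x)+\sum_iB_{ij}s_jy_i\,x_i^\top(p+x)\le-\tfrac12\ln d+\beta Hd^{o(1)}<0.$$
The neurons in $J$ are unchanged and active. Hence $\mathcal N_t(p+x)=\epsilon^2g^\top x$ for all $t$. ∎

*Proof of Theorem 4.* Let $\mathcal D$ be the set of dormant neurons, which is independent of $\gamma'$. We use that $\Phi((1+o(1))u+o(1))=\Phi(u)+o(1)$ uniformly in $u$.

**Lower bound.** If $D\le1/\tau$, the bound follows from $\operatorname{Acc}(\mathcal N_t)\ge1/2$. Otherwise, let $J$ consist of all $j\in\mathcal D$ with $\gamma_j'>0.6$, together with the first dormant neuron of each sign. Put $b_j=\alpha_j(t)$ on $J$, and $b_j=0$ elsewhere. By Lemma 7 and the law of large numbers, uniformly in $t$,
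$$\|b\|^2=(1-\Phi(0.6)+o(1))D,\qquad\sum_jb_j\gamma_j=(\Phi'(0.6)+o(1))D,\qquad\Big\|\sum_jb_j\Delta_j\Big\|\le3\beta D=o(\sqrt D).$$
Since $\Phi'(0.6)^2/(1-\Phi(0.6))>0.404$, Proposition 1(2) and (4) give the bound.

**Upper bound when $D>0$.** By (2),
$$\sum_{j\notin\mathcal D}b_j\le\frac{\sqrt{2/c}\,\|\sum_jb_j\Delta_j\|}{\min_{j\notin\mathcal D}B_j}.$$
So as $t\to\infty$, the neurons outside $\mathcal D$ contribute a vanishing amount to the fraction in (4), uniformly in $b$. By Cauchy–Schwarz, the contribution of $\mathcal D$ has absolute value at most
$$\tau\max_\pm\Big(\sum_{j\in\mathcal D}\psi(\pm\gamma_j)^2\Big)^{1/2}.$$
Since $\mathbb E\psi(\gamma_j')^2=1/2$, Chebyshev's inequality shows that this is $(1+o(1))\tau\sqrt{D/2}+o(1)$. Apply Proposition 1(1).

**Upper bound when $D=0$.** Pick $i_s\in I_s$ for both signs, and let $h=2\tau(\ln d)(x_{i_1}-x_{i_{-1}})/c$. Then $\|h\|=o(1)$, and $(h-\mu)^\top y_ix_i\ge\tau\ln d$ for all $i$. Hence $a_jw_j^\top(h-\mu)$ tends to $+\infty$ for $j\notin\mathcal D$, and is bounded for $j\in\mathcal D$. So for all large $t$, the function $\mathcal N_t$ increases in the direction $h-\mu$ wherever a neuron outside $\mathcal D$ is active.

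If no negative neuron is dormant, this applies wherever $\mathcal N_t<0$. The set $A=\{\mathcal N_t\ge0\}$ is then closed under adding $h-\mu$. If no positive neuron is dormant, the same is true of $A=\{\mathcal N_t>0\}$.

For any $p$, consider the classifier that outputs $1$ exactly when $p+x\in A$. It is at least as accurate as the reprogrammed network with $m=1$. Its accuracy does not decrease when the mean $\mu$ is replaced by $h$, so it is at most $\Phi(\|h\|)=1/2+o(1)$. For $m=-1$, negate $\mu$. ∎

*Proof of Corollary 5.* In $S(l,c)$, the optimality conditions give
$$v_s=\frac1{1-c+cl}\sum_{i\in I_s}x_i.\tag{5}$$
The classes are mutually orthogonal. So a neuron with $\xi_j^\top x_i<0$ for all $i\in I_{s_j}$ keeps $B_j^+=0$, and is dormant.

Next we show that every $\Lambda_i$ tends to infinity. By the description of the directional limit, some unbounded neuron $j$ of sign $y_i$ converges in direction to $v_{y_i}$. Consider its coordinate along the basis vector that occurs only in $x_i$. By (5) and (3), the ratio $B_{ij}/B_j$ is eventually bounded away from zero. On the other hand, for $t'\le t$,
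$$B_{ij}(t)\le B_{ij}(t')+(1+B_j(t))(\Lambda_i(t)-\Lambda_i(t')),$$
so a bounded $\Lambda_i$ would force $B_{ij}/B_j\to0$.

Thus any neuron $j$ that starts active on some $i\in I_{s_j}$ has $B_{ij}\ge\Lambda_i/2\to\infty$, and is not dormant. For $c=1/2$, the probability of starting inactive on the whole class is that of a given one of $l+1$ independent standard Gaussians being the largest, namely $1/(l+1)$.

In the first case of the corollary, $\tau^2D\to\infty$ by binomial concentration for each sign. In the second, $\tau^2D\to0$ by Markov's inequality. Apply Theorem 4. ∎

## E Proofs for training time

The optimality conditions place $sv_s$ in $\mathcal X$. Also $1\le\|v_s\|\le1/c$, because $x_i/c$ is feasible for any $i\in I_s$. Hence $1/\sqrt2\le\nu\le1/c$.

Let $K=k\epsilon^2/2$ and $L=\ln(k\tau^2)$. Fix a constant $\kappa>0$, and put
$$t_\kappa=e^{\kappa T}-1,\qquad r=\kappa T/K=\kappa\tau\sqrt{2L}/\nu.$$

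We first show that a linear model follows its maximum-margin vector even when its gradient coefficients are distorted by large factors.

**Lemma 9.** *Let $f$ be absolutely continuous on $[0,t^*]$ with $f(0)=0$. Suppose that, almost everywhere, $\dot f=\sum_{i\in I_s}\rho_ix_i$ with $|\ln\rho_i+f^\top x_i|\le E$. Let $m=\min_{i\in I_s}f^\top x_i$ and $A(t)=\int_0^t\sum_i\rho_i$. Then*
$$|m-\ln(1+t)|\le E+\ln(n/c),\qquad A\le m/c,\qquad\|f-mv_s\|^2\le2(2E+\ln n)A.$$

*Proof.* Each $f^\top x_i$ grows at a rate between $c\dot A$ and $\dot A$, and hence so does $m$. This gives $A\le m/c$. Moreover $e^{-E}\le e^m\dot A\le ne^E$, so the derivative of $e^m$ lies in $[ce^{-E},ne^E]$. Integrating gives the first claim.

The probabilities $P_i=\rho_i/\dot A$ satisfy $f^\top x_i-m\le2E-\ln P_i$, and their entropy is at most $\ln n$. For $t>0$, the vector $f/m$ is feasible in the problem that defines $v_s$, so $v_s^\top(f-mv_s)\ge0$. Using also $v_s^\top x_i\ge1$, we obtain
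$$\frac12\frac{\mathrm d}{\mathrm dt}\|f-mv_s\|^2=\sum_i\rho_i(f-mv_s)^\top x_i-\dot m\,v_s^\top(f-mv_s)\le(2E+\ln n)\dot A.$$
Integrating gives the last claim. ∎

We apply this to the total movement of the neurons of sign $s$ towards their class,
$$f_s:=\epsilon^2\sum_{j:\,s_j=s}\ \sum_{i\in I_s}B_{ij}x_i,\qquad\text{for which}\quad\rho_i=\epsilon^2\lambda_i\sum_{j:\,s_j=s}\alpha_j\sigma_{ij}.$$

**Lemma 10.** *For large $d$, all $t\le t_\kappa$, and all $s$ and $j$,*
$$\|f_s-v_s\ln(1+t)\|\le Td^{-3\eta},\qquad\frac{B_j}2\le\Lambda\le\frac{10}{cK}\big(\ln(1+t)+Td^{-3\eta}\big)\le\tau d^{o(1)}.$$
*Moreover $\min_iy_i\mathcal N_{t_\kappa}(x_i)=(1+o(1))\kappa T$.*

*Proof.* Let $t^*$ be the largest $t\le t_\kappa$ with $\Lambda(t)\le\tau^{2/3}$, and work on $[0,t^*]$. From $\dot B_j\le(1+B_j)\dot\Lambda$ we get $B_j\le2\Lambda$, so $1/2\le\alpha_j\le2$. By (E3) and Lemma 7(1),
$$K/5\le\rho_i/\lambda_i\le4K.\tag{6}$$
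For $i\in I_s$,
$$y_i\mathcal N_t(x_i)=\epsilon^2\sum_{s_j=s}\alpha_j\psi(u_j^\top y_ix_i)-\epsilon^2\sum_{s_j=-s}\alpha_j\psi(-u_j^\top y_ix_i).$$
Each term of the second sum is at most $2\delta$, by (E1) and Lemma 7(1). In the first sum, $u_j^\top y_ix_i$ is within $2\beta$ of $\sum_{i'\in I_s}B_{i'j}x_{i'}^\top x_i$, which lies in $[0,B_j]$. Since $|\alpha_j-1|\le B_j$,
$$y_i\mathcal N_t(x_i)=f_s^\top x_i+O(K\beta+K\tau^{4/3}).\tag{7}$$

Both losses satisfy $\frac12e^{-\psi(u)}\le-\ell'(u)\le e^{-u}$, and we have $f_s^\top x_i\ge0$. By (6) and (7), Lemma 9 therefore applies with
$$E=O(K\beta+K\tau^{4/3}+\ln d)\le Td^{-8\eta+o(1)},\tag{8}$$
where the last inequality is by the definition of $\eta$.

It gives $m\le\ln(1+t)+Td^{-3\eta}$ and $\|f_s-v_s\ln(1+t)\|\le Td^{-4\eta+o(1)}$. By (6), also $\sum_{i\in I_s}\Lambda_i\le5A/K\le5m/(cK)$. These are the displayed bounds on $[0,t^*]$.

In particular $\Lambda(t^*)\le\tau d^{o(1)}<\tau^{2/3}$, so $t^*=t_\kappa$. The last claim follows from (7), (8) and the estimate of $m$ in Lemma 9. ∎

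Let $\bar\Delta_s$ be the average of $\Delta_j(t_\kappa)$ over the neurons of sign $s$. By Lemma 10, Lemma 7(2) and (E3),
$$\|\bar\Delta_s-r\,s\,v_s\|=o(r).\tag{9}$$

For the lower bound, the adversary keeps only the roughly $1/\tau^2$ neurons that correlate best with the task. They form a random sample, so only the averages (9) matter.

**Lemma 11.** *For every dataset, $\inf_{t\le t_\kappa}\operatorname{Acc}(\mathcal N_t)\ge\Phi(1/\kappa)-o(1)$.*

*Proof.* Choose $\theta_1,\theta_{-1}\ge0$ with sum $1$ and $\|\theta_1v_1-\theta_{-1}v_{-1}\|=\nu$. Let $M=\tau^{-2}$ and $M_s=\lceil(\theta_s+c/\ln d)M\rceil$. Let $J_s$ consist of the $M_s$ neurons of sign $s$ with the largest $\gamma_j'$, and let $J=J_1\cup J_{-1}$.

For any constant $0<u<1$, the number of neurons of sign $s$ with $\gamma_j'>u\sqrt{2L}$ is binomial with mean $Me^{(1-u^2+o(1))L}$, which is much larger than $M$. Hence
$$\min_{j\in J}\gamma_j\ge(1-o(1))\sqrt{2L}.$$

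Given the trajectory, $J_s$ is a uniform sample without replacement. So by Lemma 10,
$$\mathbb E\Big\|\sum_{j\in J_s}\Delta_j(t_\kappa)-M_s\bar\Delta_s\Big\|^2\le M_s\max_j\|\Delta_j(t_\kappa)\|^2\le M\tau^2d^{o(1)}=o(M^2r^2).$$
With (9) and $\|v_s\|\le1/c$, this gives
$$\Big\|\sum_{j\in J}\Delta_j(t_\kappa)\Big\|=(1+o(1))Mr\nu=(1+o(1))\kappa\sqrt{2LM}.$$

For $t\le t_\kappa$, put $b_j=\alpha_j(t)=1+o(1)$ on $J$, and $b_j=0$ elsewhere. By the monotonicity in (2), we have $\|\sum_jb_j\Delta_j(t)\|\le(1+o(1))\kappa\sqrt{2LM}$. The fraction in (4) is therefore at least
$$(1-o(1))\frac{\sqrt{2LM}}{\sqrt{M+2\kappa^2LM}}=\frac1\kappa-o(1).$$
Apply Proposition 1(2). ∎

If the inputs span at most $d/2$ dimensions, these programs can be taken short. In the proof of Proposition 1(2), set $w_j^\top p/\epsilon$ to $-\ln d$ outside $J$, and to values between $\ln d$ and $d^{o(1)}$ on $J$. The latter is possible because $M_s\ge Mc/\ln d$. With probability $1-o(1)$ over $x$, all $|u_j^\top x|<\ln d$, so exactly the neurons in $J$ are active. The components of the $\xi_j$ orthogonal to the inputs whp form a matrix with smallest singular value at least $1/2$. Hence length $\sqrt k\,d^{o(1)}$ suffices.

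For the upper bound, we show that on a spread dataset almost no neuron lags behind the average.

**Lemma 12.** *For every $d^{-\eta}$-spread dataset, $\sup_{t\ge t_\kappa}\operatorname{Acc}(\mathcal N_t)\le\Phi(1/\kappa)+o(1)$.*

*Proof.* Let $\mathcal C_j=\operatorname{cone}\{x_i\mid i\in I_{s_j},\ \xi_j^\top x_i\le0\}$, and let $\mathcal S$ be the set of $j$ with $\operatorname{dist}(v_{s_j},\mathcal C_j)\le d^{-\eta}$. By assumption, $\mathbb E|\mathcal S|=o(\tau^{-2})$.

Define $t'$ by $\ln(1+t')=Td^{-\eta}$. We claim that every $j\notin\mathcal S$ is awake at time $t'$. Suppose $j$ has sign $s$ and is not awake then. The inputs $i\in I_s$ with $\xi_j^\top x_i>0$ have $B_{ij}\ge\Lambda_i/2$, so their $\Lambda_i(t')$ sum to at most $2\beta$. By (6), $f_s(t')$ is within $8K\beta$ of $\mathcal C_j$. By Lemma 10 and (8),
$$\operatorname{dist}(v_s,\mathcal C_j)\le\frac{8K\beta+Td^{-3\eta}}{Td^{-\eta}}<d^{-\eta},$$
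so $j\in\mathcal S$. This proves the claim.

For $j\notin\mathcal S$ of sign $s$, Lemmas 7 and 10 now give
$$\Big\|\Delta_j(t_\kappa)-\sum_{i\in I_s}\Lambda_i(t_\kappa)y_ix_i\Big\|\le\beta+\Lambda(t')+B_j(t_\kappa)\Lambda(t_\kappa)=o(r).$$
So all these displacements are within $o(r)$ of one vector. Whp $\mathcal S$ contains a fraction $d^{-\Omega(1)}$ of the neurons, and every displacement has length at most $\tau d^{o(1)}$. That vector is therefore within $o(r)$ of $\bar\Delta_s$. By (9),
$$\max_{j\notin\mathcal S}\|\Delta_j(t_\kappa)-r\,s_jv_{s_j}\|=o(r).$$

Take any $t\ge t_\kappa$ and nonzero $b\in[0,\infty)^k$, and let $\Sigma=\sum_{j\notin\mathcal S}b_j$. By (2) and the definition of $\nu$,
$$\Big\|\sum_jb_j\Delta_j(t)\Big\|\ge\Big\|\sum_{j\notin\mathcal S}b_j\Delta_j(t_\kappa)\Big\|\ge(1-o(1))r\nu\Sigma=(1-o(1))\kappa\tau\sqrt{2L}\,\Sigma.$$
Whp all $|\gamma_j|\le|\gamma_j'|+1$. Then by Cauchy–Schwarz,
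$$\tau\sum_jb_j|\gamma_j|\le\tau(\sqrt{2L}+1)\Sigma+\tau\sqrt Q\,\|b\|,\qquad Q:=\sum_{j\notin\mathcal S}\psi\big(|\gamma_j'|-\sqrt{2L}\big)^2+\sum_{j\in\mathcal S}(|\gamma_j'|+1)^2.$$
For $a>0$, we have $\int_0^\infty u^2\Phi'(a+u)\,\mathrm du\le2\Phi'(a)/a^3$. Since $e^{-L}=1/(k\tau^2)$, it follows that
$$\tau^2\,\mathbb EQ=O(L^{-3/2})+O(\tau^2\,\mathbb E|\mathcal S|)=o(1).$$
So the fraction in (4) has absolute value at most $1/\kappa+o(1)$, uniformly in $t$ and $b$. Apply Proposition 1(1). ∎

*Proof of Theorem 6.* Given $\varepsilon>0$, choose finitely many $\kappa$ such that the values $\Phi(1/\kappa)$ divide $[1/2,1]$ into intervals shorter than $\varepsilon$. Apply Lemmas 11 and 12 to each of them, and recall that $1/2\le\operatorname{Acc}(\mathcal N_t)\le1$. This gives the estimates in parts 1 and 2 up to $\varepsilon+o(1)$, for all $t$ at once, and $\varepsilon$ was arbitrary. Part 3 follows from Lemma 10, because $\ln n=o(T)$.

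It remains to check that $S(l,c)$ is $d^{-\eta}$-spread for $l=\lceil d^{\eta/2}\rceil$ and $c=\eta/8$. By (5), a cone that omits some input of class $s$ is at distance at least $\sqrt{1-c}/(1-c+cl)>d^{-\eta}$ from $v_s$. Represent $\xi$ as a normalised standard Gaussian vector, and split according to whether its coordinate along $e_{s,0}$ is below $-2\sqrt{\ln d}$. The probability that no input is omitted is then at most
$$d^{-2}+\Phi\Big(2\sqrt{\tfrac{c\ln d}{1-c}}\Big)^l\le d^{-2}+\exp\big(-d^{\eta/2-2c/(1-c)-o(1)}\big)=o\Big(\frac1{k\tau^2}\Big).\qquad∎$$

Finally, we justify the remark on $\chi$ after Theorem 6. Whp $|\xi_j^\top\xi_{j'}|\le\delta$ for all $j\ne j'$. At time $t_\kappa$, (E1) and Lemma 10 then give $|\hat u_j^\top\hat u_{j'}|\le2\delta+\tau^2d^{o(1)}=o(\tau)$ and $q_j=(1+o(1))/k$. Hence the second term of $\chi^2$ is $O(1/k)+o(\tau^2)=o(\tau^2)$.
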